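# Global convergence of the unit-step primal–dual regularized Newton method on smooth convex and monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a solution, primal–dual augmented Lagrangian and stabilized SQP methods reduce to a regularized Newton iteration. Far from it, they rely on merit functions or inner iterations. We prove that the iteration alone suffices for convex programs with $C^4$ data that have a KKT point. No constraint qualification is needed. Both blocks are regularized by $\sqrt{M\rho}$, where $\rho$ is the KKT residual, and every step is accepted. If $M$ exceeds a threshold determined by the distance to a solution, the size of its multiplier and bounds on higher derivatives, then the whole sequence converges to a KKT point, and only $\mathrm O(1/\varepsilon)$ iterates have a residual above $\varepsilon$. The same holds for monotone equations of class $C^3$. With an optional second solve per iteration, the convergence is quadratic under an error bound at the limit. For monotone equations, no threshold based on the Lipschitz constant of the Jacobian alone can work: for every $M$, the iteration cycles on a monotone map of the plane for which that constant is arbitrarily small.

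**Keywords:** primal–dual algorithm; augmented Lagrangian method; stabilized SQP; regularized Newton method; monotone operator; global convergence

**AMS Subject Classification:** 90C25; 90C33; 90C55; 49M15

## 1. Introduction

We are concerned with the program
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\le0\ (i\in\mathcal I),\tag{1}$$
where $f$ and the inequality constraints are smooth and convex, and the equality constraints are affine. Let $g$ be the gradient of $f$, $A$ the transposed Jacobian of $c$, $y$ the vector of multipliers and $H$ the Hessian of the Lagrangian. When $\mathcal I$ is empty, the regularized Newton step $(d,z)$ solves
$$\begin{pmatrix}H+\sigma I&A\\A^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d\\z\end{pmatrix}=-\begin{pmatrix}g+Ay\\c\end{pmatrix}.\tag{2}$$
This is the step of the primal–dual augmented Lagrangian algorithm of Armand and Omheni [2], with the multiplier estimate $\lambda$ set to $y$ and the Hessian shifted by $\sigma I$. With inequalities, (2) becomes the stabilized SQP subproblem of Wright [26] with the same shift. It is also one Newton step on the subproblem of Rockafellar's proximal method of multipliers [23].

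The algorithm of [2] is designed to set $\lambda=y$ and to take the full step as often as possible. To secure global convergence, it still needs a feasibility test, a merit function and inner iterations. Other globalizations of stabilized SQP also rely on a merit function or a fallback method [10,11,14,15], and the theory of the iteration by itself is local [8,13,17,26,27]. We ask whether one can set $\lambda=y$ and accept the full step at *every* iteration, with a regularization that tends to zero with the residual.

For convex minimization without multipliers, Mishchenko [18] and Doikov and Nesterov [6] showed that a regularization proportional to the square root of the gradient norm is enough. Their proofs rest on the decrease of $f$, which primal–dual iterates do not enjoy.

For monotone problems, the continuous-time version of the iteration converges [3,4]. To our knowledge, however, all discrete methods with global guarantees at this level of regularization modify the step. They add a projection [24], an extragradient step [1,19], or a correction by the previous linearization error [16]. There is a good reason for this. The regularized Newton step is a proximal step with a fixed relative error, and uncorrected proximal steps with such errors can diverge [25].

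We show that the errors made by Newton's method are of a special kind, provided that the problem has one more derivative than is usually assumed. Write $\rho_k$ for the KKT residual and take $\sigma_k=\sqrt{M\rho_k}$. Our results are as follows.

- Suppose that $f$ and $c$ are $C^4$ and that a KKT point exists. Let $R$ bound its distance to the starting point and the norm of its multiplier. If $M$ is at least an absolute multiple of a bound $L$ on higher derivatives over a ball of radius $4R$, then the unit-step iteration converges to a KKT point. Up to a logarithmic term independent of $\varepsilon$, at most $66MR^2/\varepsilon$ iterates have $\rho_k>\varepsilon$ (Theorem 3.4). No constraint qualification, uniqueness or boundedness assumption is made.
- The same theorem holds with $\nabla f$ replaced by any monotone map of class $C^3$. It therefore covers smooth monotone equations and convex–concave saddle problems.
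- If, in addition, a local error bound holds at the limit, an optional second solve with the same derivatives makes the convergence q-quadratic (Theorem 4.1).
- For monotone equations, the third derivative cannot be removed from $L$. For any $M$, there are periodic orbits arbitrarily near the solution of problems whose Jacobian has an arbitrarily small Lipschitz constant (Theorem 5.1).
- For (1) with affine constraints and a KKT point, a globally Lipschitz Hessian is enough to drive $\rho_k$ monotonically to zero, with a threshold on $M$ that does not depend on the starting point (Theorem 5.2).

Unlike [2], we do not treat nonconvex problems. The count $\mathrm O(1/\varepsilon)$ is exact for this iteration and has the same order as the residual bounds for the corrected methods of [16,19]. More elaborate second-order methods can be faster, see, e.g. [5].

The proof uses the identity behind Korn's inequality [7], which expresses the second derivatives of a vector field through the first derivatives of its symmetrized Jacobian. For a monotone field this matrix is positive semidefinite, so Glaeser's inequality [12] bounds its derivatives by its square root. Hence the leading term of the linearization error is controlled by the monotonicity of the field. For gradients, a related bound is due to Nesterov [20]. The KKT map is monotone only for nonnegative multipliers, so the curvature of the constraints needs a separate argument, based on two summations by parts.

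Section 2 states the algorithm. Sections 3 and 4 contain the global and the local analysis. Section 5 examines the sharpness of the results and the role of smoothness.

### 1.1 Notation

Vector norms are Euclidean, and matrices and multilinear maps carry the induced norms. The componentwise positive and negative parts of $z$ are $z^+$ and $z^-$. Let $m$ be the number of constraints, $Y=\{y\in\mathbb R^m:y_i\ge0,\ i\in\mathcal I\}$ and $W=\mathbb R^n\times Y$. Let $N(w)$ be the normal cone to $W$ at $w=(x,y)$. The KKT conditions are
$$0\in F(w)+N(w),\qquad F(w)=\begin{pmatrix}g(x)+A(x)y\\-c(x)\end{pmatrix}.\tag{3}$$
By a *solution* we mean a solution of (3).

The residual is $\rho(w)=\operatorname{dist}(0,F(w)+N(w))$. It equals $\|F(w)\|$ after $c_i$ has been replaced by $c_i^+$ for each $i\in\mathcal I$ with $y_i=0$. We write $F_k=F(w_k)$, $\rho_k=\rho(w_k)$ and so on.

We set $g_y(x)=g(x)+A(x)y$ and $Q(x)[z]=\sum_{i\in\mathcal I}z_i\nabla^2c_i(x)$. The symmetric part of $H=g_y'(x)=g'(x)+Q(x)[y]$ is denoted by $S(w)$.

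## 2. Algorithm

The following assumptions hold throughout. The map $g$ need not be a gradient, and $m=0$ is allowed.

**H1** The map $g$ is $C^1$ and monotone on $\mathbb R^n$. The function $c_i$ is $C^2$ and convex for $i\in\mathcal I$, and affine for $i\in\mathcal E$.

**H2** There is a solution $w^*=(x^*,y^*)$.

For $w\in W$, the matrix $S(w)$ is positive semidefinite and defines the seminorm $\|a\|_w=(a^\top S(w)a)^{1/2}$. For $s=(d,z)$ we have $s^\top F'(w)s=\|d\|_w^2$, so $F$ is monotone on $W$. For $\sigma>0$, the step $s=s(w,\sigma)$ is the unique solution of
$$0\in F(w)+(F'(w)+\sigma I)s+N(w+s).\tag{4}$$
If $\mathcal I$ is empty, this is (2). For problem (1), it is the optimality system of the stabilized subproblem
$$\min_d\ \max_{y+z\in Y}\ g^\top d+\tfrac12d^\top(H+\sigma I)d+(y+z)^\top(c+A^\top d)-\tfrac\sigma2\|z\|^2 .$$

The algorithm needs a starting point $w_0\in W$ and a constant $M>0$.

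**Algorithm 1** ($k$th iteration)

1. If $\rho_k=0$, stop. Otherwise set $\sigma_k=\hat\sigma_k:=\sqrt{M\rho_k}$ and compute $\hat s_k=s(w_k,\hat\sigma_k)$.
2. (Optional.) Set $\sigma'=2M\|\hat s_k\|$. If $\sigma'\le\hat\sigma_k/2$ and $M\|s(w_k,\sigma')\|\le\sigma'$, reset $\sigma_k=\sigma'$.
3. Set $s_k=s(w_k,\sigma_k)$ and $w_{k+1}=w_k+s_k$.

An iteration at which $\sigma_k$ is reset is called *accelerated*. Step 2 requires no function evaluation and serves only to obtain the quadratic rate. Without it, and without inequalities, the algorithm reads
$$w_{k+1}=w_k-\big(F'(w_k)+\sqrt{M\|F(w_k)\|}\,I\big)^{-1}F(w_k).$$

The next lemma collects standard properties of proximal steps.

**Lemma 2.1** *Let $w\in W$, $\sigma>0$, $s=s(w,\sigma)$ and $e=F(w+s)-F(w)-F'(w)s$. Let $\bar w$ be a solution, $\bar e=F(\bar w)-F(w)-F'(w)(\bar w-w)$ and $\varphi(v)=(F(v)-F(\bar w))^\top(v-\bar w)$. Then*

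(i) $\rho(w+s)\le\|e-\sigma s\|$;

(ii) $\sigma\|s\|\le\rho(w)$ *and* $\sigma^2\|s\|^2+2\sigma s^\top F'(w)s\le\rho(w)^2$;

(iii) $\|w+s-\bar w\|\le\|w-\bar w\|+\|\bar e\|/\sigma$ *and* $\|s\|\le\|w-\bar w\|+2\|\bar e\|/\sigma$;

(iv) $\|w+s-\bar w\|^2+\|s\|^2\le\|w-\bar w\|^2+\frac2\sigma\big(e^\top(w+s-\bar w)-\varphi(w+s)\big)$.

*Proof* By (4), $e-\sigma s\in F(w+s)+N(w+s)$, which gives (i). Since $N$ is monotone and $-F(\bar w)\in N(\bar w)$, it also gives $(e-\sigma s)^\top(w+s-\bar w)\ge\varphi(w+s)$. This is (iv).

Take $r\in F(w)+N(w)$ of norm $\rho(w)$. By (4) and the monotonicity of $N$,
$$\sigma\|s\|^2+s^\top F'(w)s\le-r^\top s\le\rho(w)\|s\|.$$
Both parts of (ii) follow, the second because $2\rho t-t^2\le\rho^2$ for $t=\sigma\|s\|$.

Finally, let $T(v)=F(w)+F'(w)(v-w)+N(v)$, a maximal monotone operator. Its resolvent $J=(I+T/\sigma)^{-1}$ maps $w$ to $w+s$ and $\bar w-\bar e/\sigma$ to $\bar w$. Both $J$ and $I-J$ are nonexpansive [22], which yields (iii). ■

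By (ii) and the test at Step 2, every iteration satisfies
$$M\|s_k\|\le\sigma_k\le\hat\sigma_k.\tag{5}$$
We put $h_k=\hat\sigma_k/M$, so that $\rho_k=Mh_k^2$. We also put $e_k=F_{k+1}-F_k-F_k's_k$.

Inequality (iv) shows the difficulty. Its error term has order $\|s\|^2\|w+s-\bar w\|/\sigma$, whereas the gain is $\|s\|^2$. The direct estimate thus requires $\sigma$ to be at least of the order of the distance to a solution, which may be far larger than $\sqrt\rho$.

## 3. Global convergence analysis

We add a smoothness assumption.

**H3** The map $g$ is $C^3$ and the map $c$ is $C^4$.

Choose positive numbers $R\ge\max\{\|w_0-w^*\|,\|y^*\|\}$ and $L$ such that
$$\max\{\|g''\|,\ \|c''\|,\ R\|g'''\|,\ R\|c'''\|,\ R^2\|c''''\|\}\le L\quad\text{for }\|x-x^*\|\le4R.\tag{6}$$
No bound on $g'$ or $A$ is involved.

Replace $g$ and $c$ by $g(R\,\cdot)/(LR^2)$ and $c(R\,\cdot)/(LR^2)$, $w_0$ by $w_0/R$, and $M$ by $M/L$. This divides the iterates by $R$ and the residuals by $LR^2$. In the lemmas of this section and in the proof of Theorem 3.4, we therefore assume that $R=L=1$.

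In these proofs, $C$ and the constants in $\mathrm O(\cdot)$ are absolute. In particular, they do not depend on $M$, $n$ or $m$. The phrase "$M$ large" means that $M$ exceeds an absolute constant.

Let
$$\Omega=\{(x,y)\in W:\|x-x^*\|\le3,\ \|y\|\le4\}.$$
This convex set has diameter at most $10$ and contains every $w\in W$ with $\|w-w^*\|\le3$. On $\Omega$ we have $\|F''\|\le C$ and $\|F'''\|\le C$. For $M$ large, $\|F''\|\le M$ on $\Omega$. Lemma 2.1(i) and (5) then give
$$\rho_{k+1}\le2\sigma_k\|s_k\|\quad\text{and}\quad h_{k+1}\le\sqrt2\,\sigma_k/M\qquad\text{if }w_k,w_{k+1}\in\Omega.\tag{7}$$

### 3.1 Two consequences of monotonicity

**Lemma 3.1** *Let $w=(x,y)\in\Omega$.*

(i) *For all $a,b\in\mathbb R^n$,*
$$|b^\top g_y''(x)[a,a]|\le C\big(\|a\|^2\|b\|_w+\|a\|\,\|b\|\,\|a\|_w\big).$$

(ii) *Let $\bar w=(\bar x,\bar y)\in\Omega$ be a solution, let $\varphi$ be as in Lemma 2.1 and let $0<h\le1/2$. Then, for an absolute constant $C_1$,*
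$$h\|x-\bar x\|_w^2+\|(A(x)-A(\bar x))\bar y\|^2\le C_1\big(\varphi(w)+h^3\big).$$

*Proof* We use Glaeser's inequality in the following form. If $\psi\ge0$ and $|\psi''|\le B$ on $[-1,1]$, and $|\psi'(0)|\le B$, then
$$\psi'(0)^2\le2B\psi(0).\tag{8}$$
This follows from Taylor's formula at the point $-\psi'(0)/B$.

Let $\partial_vS$ be the derivative of $S$ with respect to $x$ in the direction $v$. For unit vectors $a$ and $v$, apply (8) to $\psi(\tau)=a^\top S(x+\tau v,y)a$. By homogeneity, for all $a$ and $v$,
$$|a^\top(\partial_vS)a|\le C\|v\|\,\|a\|\,\|a\|_w.\tag{9}$$
Let $a$ and $b$ be unit vectors. Applying (9) to $a+b$ and $a-b$ and polarizing, we get $|b^\top(\partial_aS)a|\le C(\|a\|_w+\|b\|_w)$. The symmetry of $g_y''$ gives Korn's identity
$$b^\top g_y''(x)[a,a]=2\,b^\top(\partial_aS)a-a^\top(\partial_bS)a .$$
This proves (i) for unit vectors, and homogeneity gives the general case.

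For (ii), let $\xi=x-\bar x$ and $\beta(x)=\bar y^\top\big(c(x)-c(\bar x)-A(\bar x)^\top(x-\bar x)\big)$. The function $\beta$ is convex and nonnegative. We have
$$\varphi(w)=(g(x)-g(\bar x))^\top\xi+y^\top\big(c(\bar x)-c(x)+A(x)^\top\xi\big)+\beta(x).$$
With $\psi(\tau)=\xi^\top S(x-\tau\xi,y)\xi$, Taylor's formula with integral remainder yields
$$\varphi(w)\ge\int_0^1(1-\tau)\psi(\tau)\,d\tau+\beta(x).$$
By (9), $|\psi'|\le C\sqrt\psi$ on $[0,1]$, so $\sqrt\psi$ is Lipschitz and $\psi(0)\le2\psi(\tau)+C\tau^2$. Integrating over $[0,h]$ gives $h\|\xi\|_w^2\le4\varphi(w)+Ch^3$.

Finally, (8) applied to $\beta$ along lines through $x$ gives $\|\nabla\beta(x)\|^2\le C\beta(x)\le C\varphi(w)$. Since $\nabla\beta(x)=(A(x)-A(\bar x))\bar y$, this proves (ii). ■

### 3.2 Iterations with a nearly constant parameter

Consider consecutive iterations, renumbered $0,\dots,j$ in this subsection. We say that they form a *run* if

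- none of them is accelerated,
- $w_0,\dots,w_{j+1}\in\Omega$ and $h:=h_0\le1/4$,
- $\theta_k:=\sigma_k/\sigma_0\in[0.99,1.01]$ for $0\le k\le j$.

In a run, $\sigma_0=Mh$ and $\|s_k\|\le1.01h$. We write $s_k=(d_k,z_k)$, $\|\cdot\|_k=\|\cdot\|_{w_k}$ and
$$p_k=\theta_ks_k,\qquad t_k=p_{k+1}-p_k,\qquad D_k=\|d_k\|_k^2+\|d_k\|_{k+1}^2 .$$
Superscripts $x$ and $y$ denote the two blocks of $p_k$ and $t_k$.

Define $P_k^+=Q_{k+1}[z_k^+]$, $P_k^-=Q_k[z_k^-]$ and $Z_k=P_k^+-P_k^-$. On the components in $\mathcal I$ we have $z_k^+\le y_{k+1}$ and $z_k^-\le y_k$. Hence
$$0\preceq P_k^+\preceq S_{k+1},\qquad0\preceq P_k^-\preceq S_k,\qquad\|P_k^\pm\|\le Ch.\tag{10}$$
By the Cauchy–Schwarz inequality, for all $a$,
$$|d_k^\top Z_kd_k|\le D_k,\qquad|a^\top Z_kd_k|\le C\sqrt{hD_k}\,\|a\|.\tag{11}$$

The matrix $Z_k$ differs from both $Q_k[z_k]$ and $Q_{k+1}[z_k]$ by $\mathrm O(h^2)$. Also $e_k=\frac12F''(w_{k+1})[s_k,s_k]+\mathrm O(h^3)$. Therefore, for every vector $v=(a,b)$,
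$$e_k^\top v=\tfrac12a^\top g_{y_{k+1}}''(x_{k+1})[d_k,d_k]+a^\top Z_kd_k-\tfrac12d_k^\top Q_{k+1}[b]d_k+\mathrm O(h^3\|v\|).\tag{12}$$

The first estimate says that, on average over a long run, the steps change slowly and meet little curvature.

**Lemma 3.2** *For $M$ large, every run satisfies*
$$2M\|p_j\|^2+\frac1h\sum_{k=0}^jD_k+M\sum_{k=0}^{j-1}\|t_k\|^2\le(2M+C)h^2+Cjh^3 .$$

*Proof* Let $\nu_{k+1}\in N(w_{k+1})$ be the normal vector in (4) at iteration $k$. For $k<j$,
$$\sigma_0p_k=e_k-F_{k+1}-\nu_{k+1},\qquad\sigma_0p_{k+1}=-F_{k+1}-F_{k+1}'s_{k+1}-\nu_{k+2}.$$
Subtract these equations and multiply by $p_{k+1}$. As $(\nu_{k+2}-\nu_{k+1})^\top s_{k+1}\ge0$, we obtain
$$\sigma_0t_k^\top p_{k+1}+\theta_{k+1}\|d_{k+1}\|_{k+1}^2+\theta_ke_k^\top s_k\le-e_k^\top t_k .$$
The trapezoidal rule applied to $\int_0^1s_k^\top F'(w_k+\tau s_k)s_k\,d\tau$ gives $e_k^\top s_k=\frac12D_k-\|d_k\|_k^2+\mathrm O(h^4)$. With $E_k=\frac{\sigma_0}2\|p_k\|^2+\theta_k\|d_k\|_k^2$, it follows that
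$$E_{k+1}-E_k+0.49D_k+\tfrac{\sigma_0}2\|t_k\|^2\le-e_k^\top t_k+Ch^4 .\tag{13}$$

We estimate the terms of (12) for $v=t_k$, noting that $\|t_k\|\le3h$. Since $t_k^x=\theta_{k+1}d_{k+1}-\theta_kd_k$, Lemma 3.1(i) bounds the modulus of the first term by $Ch^2(\sqrt{D_k}+\sqrt{D_{k+1}})$. By (11), the modulus of the second is at most $C\sqrt{hD_k}\|t_k\|$.

The third term nearly telescopes. Let $\Gamma_k=\frac12\theta_kd_k^\top Z_kd_k=\mathrm O(h^3)$. Since $t_k^y=\theta_{k+1}z_{k+1}-\theta_kz_k$,
$$\tfrac12d_k^\top Q_{k+1}[t_k^y]d_k=\tfrac12\theta_{k+1}d_k^\top Z_{k+1}d_k-\Gamma_k+\mathrm O(h^4).$$
Substitute $d_k=\mu d_{k+1}-t_k^x/\theta_k$, where $\mu=\theta_{k+1}/\theta_k$ satisfies $|\mu^2-1|\le0.05$. By (10) and (11),
$$\tfrac12\theta_{k+1}d_k^\top Z_{k+1}d_k\le\Gamma_{k+1}+0.03D_{k+1}+C\sqrt{hD_{k+1}}\,\|t_k\|+Ch\|t_k\|^2 .$$
Combining these bounds with Young's inequality, we get
$$-e_k^\top t_k\le\Gamma_{k+1}-\Gamma_k+0.1(D_k+D_{k+1})+Ch\|t_k\|^2+Ch^4 .$$

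Insert this into (13) and sum over $k<j$. Lemma 2.1(ii) gives $E_0\le\rho_0^2/(2\sigma_0)=Mh^3/2$. Moreover $\theta_j\|d_j\|_j^2\ge0.49D_j-Ch^3$, because $\|S_{j+1}-S_j\|\le Ch$. Hence
$$\frac{Mh}2\|p_j\|^2+0.29\sum_{k=0}^jD_k+\Big(\frac M2-C\Big)h\sum_{k=0}^{j-1}\|t_k\|^2\le\frac{Mh^3}2+Ch^3+Cjh^4 .$$
Multiplying by $4/h$ gives the result for $M$ large. ■

The second estimate shows that, whatever its length, a run behaves like exact proximal steps up to a total error $\mathrm O(h)$.

**Lemma 3.3** *There is an absolute constant $C_2$ such that, for $M$ large, every run and every solution $\bar w\in\Omega$ satisfy*
$$jh^2\le9\sum_{k=0}^j\|s_k\|^2,\qquad\|w_{j+1}-\bar w\|^2+\frac12\sum_{k=0}^j\|s_k\|^2\le\|w_0-\bar w\|^2+C_2h .$$

*Proof* For $k<j$, (7) gives $0.98Mh^2\le\rho_{k+1}\le2.02Mh\|s_k\|$. Thus $\|s_k\|\ge h/3$, which proves the first inequality.

Put $u_k=w_k-\bar w$, $\xi_k=x_k-\bar x$, $\gamma_k=(A_k-A(\bar x))\bar y$ and $\pi_k=h\|\xi_k\|_k^2+\|\gamma_k\|^2$. By Lemma 3.1(ii),
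$$\pi_k\le C_1(\varphi(w_k)+h^3).$$
For $1\le k\le j$, we bound the three terms of (12) with $v=u_{k+1}$.

By Lemma 3.1(i), the first is at most $C(h^2\|\xi_{k+1}\|_{k+1}+h\sqrt{D_k})$.

By (10), the second satisfies
$$\xi_{k+1}^\top Z_kd_k=\xi_{k+1}^\top P_k^+d_k-\xi_k^\top P_k^-d_k-d_k^\top P_k^-d_k\le\sqrt{D_k}\,\big(\|\xi_{k+1}\|_{k+1}+\|\xi_k\|_k\big).$$

Since $Q_{k+1}[y_{k+1}]\succeq0$, the third is at most
$$\tfrac12d_k^\top Q_{k+1}[\bar y]d_k=\tfrac12(\gamma_{k+1}-\gamma_k)^\top d_k+\mathrm O(h^3).$$

The product $(\gamma_{k+1}-\gamma_k)^\top d_k$ is nonnegative, because $\bar y^\top c$ is convex. Also $1/(2\theta_k)\le\theta_k$ and $h\sqrt{D_k}\le h^3+D_k/h$. Setting $\delta_k=h^3+D_k/h$, we conclude that
$$\theta_k^{-1}e_k^\top u_{k+1}\le C\sqrt{\delta_k}\,\big(\sqrt{\pi_k}+\sqrt{\pi_{k+1}}\big)+C\delta_k+(\gamma_{k+1}-\gamma_k)^\top p_k^x .$$
We sum the last term by parts:
$$\begin{aligned}\sum_{k=1}^j(\gamma_{k+1}-\gamma_k)^\top p_k^x&=\gamma_{j+1}^\top p_j^x-\gamma_1^\top p_0^x-\sum_{k=1}^j\gamma_k^\top t_{k-1}^x\\&\le Ch\big(\sqrt{\pi_{j+1}}+\sqrt{\pi_1}\big)+\sum_{k=1}^j\sqrt{\pi_k}\,\|t_{k-1}\|.\end{aligned}$$
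For $k=0$ we simply use $|e_0^\top u_1|\le Ch^2$. Young's inequality and then Lemma 3.2 yield
$$\begin{aligned}\sum_{k=0}^j\theta_k^{-1}e_k^\top u_{k+1}&\le\frac1{2C_1}\sum_{k=1}^{j+1}\pi_k+C\Big(h^2+\sum_{k=1}^j\delta_k+\sum_{k=0}^{j-1}\|t_k\|^2\Big)\\&\le\frac12\sum_{k=0}^j\varphi(w_{k+1})+C(Mh^2+jh^3).\end{aligned}$$

Now sum Lemma 2.1(iv) over the run, with $\sigma_k=\theta_kMh$. As $\varphi\ge0$ and $\theta_k^{-1}\ge1/2$,
$$\|u_{j+1}\|^2+\sum_{k=0}^j\|s_k\|^2\le\|u_0\|^2+Ch+\frac CMjh^2 .$$
By the first inequality, the last term is at most $\frac12\sum_{k=0}^j\|s_k\|^2$ for $M$ large. ■

### 3.3 Convergence of the whole sequence

**Theorem 3.4** *There is an absolute constant $C_0$ with the following property. Assume H1–H3, let $R$ and $L$ be as in (6), and let $M\ge C_0L$. Then Algorithm 1, with or without Step 2, either stops at a solution or generates a sequence converging to a solution. Moreover,*
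$$\|w_k-w^*\|\le\sqrt2\,R,\qquad\sum_k\|s_k\|^2\le8R^2,\qquad\sum_k\rho_k\le2\rho_0+32MR^2 .$$
*For every $\varepsilon>0$, the number of indices $k$ with $\rho_k>\varepsilon$ is at most*
$$\frac{66MR^2}\varepsilon+\Big\lceil\log_2\max\Big\{1,\frac{\rho_0}{MR^2}\Big\}\Big\rceil .$$

*Proof* Let $R=L=1$. Fix $K=100(C_2+21)$ and $\eta=1/K$. For a solution $\bar w\in\Omega$, put
$$\eta_k=\min\{h_k,\eta\},\qquad V_k=\|w_k-\bar w\|^2+K\eta_k .$$
We make the following claim for $M$ large. If $\|w_k-w^*\|\le2$ and $\rho_k>0$, then there is $l>k$ such that $w_k,\dots,w_l\in\Omega$ and, for every solution $\bar w\in\Omega$,
$$\max_{k\le i\le l}\|w_i-\bar w\|^2\le V_k,\qquad V_l+\frac14\sum_{i=k}^{l-1}\|s_i\|^2\le V_k .\tag{14}$$
We shall use the crude bound
$$\|w_{i+1}-\bar w\|^2+\|s_i\|^2\le\|w_i-\bar w\|^2+21\|s_i\|,\tag{15}$$
which holds if $w_i\in\Omega$ and $\|s_i\|\le1/2$. Three cases cover all possibilities.

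*Case 1* $\sigma_k\ge M\eta/2$, and either $h_k\ge\eta$ or iteration $k$ is accelerated. By Lemma 2.1(iii), $\|w_{k+1}-w^*\|\le2+C/(M\eta)\le3$. The error term in Lemma 2.1(iv) is then at most $C\|s_k\|^2/(M\eta)\le\|s_k\|^2/2$. Also $\eta_{k+1}\le\eta_k$. This is clear if $h_k\ge\eta$, and follows from (7) if the iteration is accelerated. So (14) holds with $l=k+1$.

*Case 2* $\sigma_k<M\eta/2$ and iteration $k$ is accelerated. Then $\|s_k\|\le\sigma_k/M\le\eta_k/2$, and (7) gives $\eta_{k+1}\le0.71\eta_k$. By (15), (14) holds with $l=k+1$.

*Case 3* $h:=h_k<\eta$ and iteration $k$ is not accelerated. Follow the iterations $i=k,k+1,\dots$ as long as they are not accelerated and $h_i/h\in[0.99,1.01]$. By induction they form a run. Indeed, Lemma 3.3 keeps $\|w_i-w^*\|^2\le4+C_2h\le5$, so the next iterate lies in $\Omega$. The same lemma bounds the length of the run. Let $k+j$ be its last iteration and $l=k+j+1$. The run ends in one of three ways.

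(a) $h_l<0.99h$. Then $K(\eta_k-\eta_l)\ge C_2h$, and Lemma 3.3 gives (14).

(b) $h_l/h\in[0.99,1.01]$ and iteration $l$ is accelerated. Then $\|s_l\|\le h$, $w_{l+1}\in\Omega$ and $h_{l+1}\le0.72h$. Lemma 3.3 and (15) give (14) with $l+1$ in place of $l$.

(c) $h_l>1.01h$. By Lemma 2.1(i), in the notation of the run,
$$1.02Mh^2\le\rho_l\le Mh\|p_j\|+Ch^2.$$
Thus $\|p_j\|\ge1.01h$ for $M$ large. Lemma 3.2 then gives $0.04Mh^2\le Ch^2+Cjh^3$, so $jh^2\ge Mh/C$ for $M$ large. In other words, the residual can grow only over a long run. By the first part of Lemma 3.3, for $M$ large,
$$\frac14\sum_{i=k}^{l-1}\|s_i\|^2\ge(C_2+K)h .$$
Since $\eta_l\le2h$ by (7), the second part of Lemma 3.3 gives (14). This proves the claim.

For $\bar w=w^*$ we have $V_0\le2$. The claim can therefore be applied repeatedly, and it produces indices $0=k_0<k_1<\cdots$. It shows that $\|w_k-w^*\|^2\le2$ for all $k$ and that $\sum\|s_k\|^2\le8$. By (5) and (7),
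$$\rho_{k+1}\le2\sqrt{M\rho_k}\,\|s_k\|\le\tfrac12\rho_k+2M\|s_k\|^2 .\tag{16}$$
Hence $\sum_{k\ge i}\rho_k\le2\rho_i+32M$ and $\rho_i\le2^{-i}\rho_0+16M$ for every $i$. The choice $i=0$ bounds $\sum\rho_k$. The choice $i=\lceil\log_2\max\{1,\rho_0/M\}\rceil$ gives $\sum_{k\ge i}\rho_k\le66M$, and the iteration count follows.

Suppose that the sequence is infinite, and let $\bar w\in\Omega$ be a limit point of $\{w_{k_i}\}$. It is a solution, because $\rho_k\to0$ and $F+N$ has a closed graph. For this $\bar w$, the sequence $\{V_{k_i}\}$ is nonincreasing, and it has a subsequence tending to zero since $\eta_k\to0$. By the first part of (14), $w_k\to\bar w$. ■

When $R$ and $L$ are unknown, restarts give a weaker conclusion that requires no constant of the problem.

**Corollary 3.5** *Assume H1–H3. Apply Algorithm 1 from $w_0$ with $M=1,2,4,\dots$, abandoning an attempt as soon as $\|w_k-w_0\|^2+\sum_{i<k}\|s_i\|^2>M$. Then only finitely many attempts are abandoned. In the last attempt, the iterates are bounded, $\sum\rho_k<\infty$ and every limit point is a solution.*

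*Proof* By Theorem 3.4, no attempt with $M\ge\max\{C_0L,14R^2\}$ is abandoned. In the last attempt, the iterates are bounded and $\sum\|s_k\|^2\le M$. Thus $\|e_k\|\le B\|s_k\|^2$ for some $B$. Lemma 2.1(i) and (5) give $\rho_{k+1}\le\rho_k/2+(M/2+B)\|s_k\|^2$, from which the conclusions follow. ■

## 4. Asymptotic behaviour

Let $\mathcal S$ be the solution set. Suppose that the sequence of Theorem 3.4 is infinite, and let $\bar w$ be its limit. We assume a local error bound.

**H4** There is $\kappa>0$ such that $\operatorname{dist}(w,\mathcal S)\le\kappa\rho(w)$ for all $w\in W$ near $\bar w$.

The natural residual of (3) does not exceed $\rho$. Hence H4 holds if the second-order sufficient condition is satisfied at $\bar w$, with no constraint qualification [8,13]. It also holds for every convex quadratic program [21]. The argument below follows the usual pattern for nonisolated solutions [9].

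**Theorem 4.1** *Under the assumptions of Theorem 3.4 and H4, the following properties hold.*

(i) *If Step 2 is never executed, then $\rho_{k+1}=\mathrm O(\rho_k^{3/2})$.*

(ii) *If Step 2 is always executed, then all but finitely many iterations are accelerated and $\|w_{k+1}-\bar w\|=\mathrm O(\|w_k-\bar w\|^2)$.*

*Proof* Let $\Delta_k=\operatorname{dist}(w_k,\mathcal S)$. Near $\bar w$ we have $\|F''\|\le M$ on $W$. Lemma 2.1(iii), applied to a nearest solution, gives
$$\|s(w_k,\sigma)\|\le\Delta_k+M\Delta_k^2/\sigma\qquad\text{for all }\sigma>0.\tag{17}$$
By H4, $\Delta_k\le\kappa\hat\sigma_k^2/M=\mathrm o(\hat\sigma_k)$. Therefore $\|\hat s_k\|\le(1+\mathrm o(1))\Delta_k$ and
$$\rho(w_k+\hat s_k)\le2\hat\sigma_k\|\hat s_k\|=\mathrm O(\sqrt{\rho_k}\,\Delta_k).$$
This proves (i). With H4, it also shows that $\operatorname{dist}(w_k+\hat s_k,\mathcal S)=\mathrm o(\Delta_k)$, so $\|\hat s_k\|=(1+\mathrm o(1))\Delta_k$.

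At Step 2 we thus have $\sigma'=(2+\mathrm o(1))M\Delta_k\le\hat\sigma_k/2$ for large $k$. By (17),
$$\|s(w_k,\sigma')\|\le(\tfrac32+\mathrm o(1))\Delta_k\le\sigma'/M.$$
So the iteration is accelerated, $\|s_k\|\le2\Delta_k$ and $\Delta_{k+1}\le2\kappa\sigma_k\|s_k\|=\mathrm O(\Delta_k^2)$. Finally, $\Delta_k\le\|w_k-\bar w\|\le\sum_{i\ge k}\|s_i\|\le3\Delta_k$ for large $k$, which gives (ii). ■

## 5. Sharpness and the role of smoothness

### 5.1 The iteration count

The order $MR^2/\varepsilon$ in Theorem 3.4 is attained. Fix $k\ge1$. Take $n=1$, $f=0$, the constraint $\omega x=0$ with $\omega=MR/(2k)$, and $\|w_0\|=R$. Then $\rho(w)=\omega\|w\|$.

While $\|w_i\|\ge R/2$, we have $\omega^2/\hat\sigma_i^2\le1/k$. It follows that $\|\hat s_i\|\ge\hat\sigma_i/(\sqrt2M)$, so the iteration is not accelerated, and
$$\|w_{i+1}\|^2=\frac{\|w_i\|^2}{1+\omega^2/\sigma_i^2}\ge\frac{\|w_i\|^2}{1+1/k}.$$
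Since $(1+1/k)^k<4$, we get $\rho_i\ge MR^2/(4k)$ for all $i\le k$.

### 5.2 A Lipschitz Jacobian is not enough

Let $m=0$, so that the iteration is
$$x_{k+1}=x_k-(g'(x_k)+\sigma_kI)^{-1}g(x_k).\tag{18}$$

**Theorem 5.1** *Let $\delta>0$.*

(i) *Let $M,R>0$ and $2/5<q<1$. There are a monotone $C^\infty$ map $g:\mathbb R^2\to\mathbb R^2$, vanishing only at the origin and with $\|g''\|\le\delta$ everywhere, and a point $x_0$ with $\|x_0\|=R$ and $\|g(x_0)\|\le\delta$, such that (18) with $\sigma_k=M\|g(x_k)\|^q$ is periodic.*

(ii) *If $\|x_0\|$ is not prescribed, the same holds for any rule that gives $\sigma_k>0$ as a function of $\|g(x_k)\|$.*

*Proof* We build a map for which (18) with $\sigma_k=1$ visits the vertices of a regular polygon, and then rescale it.

*Part 1. The map.* Fix $C^\infty$ functions $\psi$, $\chi$ and $P$ on $\mathbb R$ with the following properties.

- $\psi$ is nondecreasing, zero on $(-\infty,-3]$, equal to $2+\tau$ on $[-1,1]$ and constant on $[3,\infty)$.
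- $0\le\chi\le1$, $\chi=1$ near $0$ and $\chi=0$ outside $[-1,1]$.
- $P\ge0$, $\int P=1$, $P\ge1/4$ on $[-1,1]$ and $P=0$ outside $[-2,2]$.

Let $\alpha=\epsilon^3$ be small, with $2\pi/\alpha$ an integer. Let $\ell=b\epsilon^5$, where $b\in(0,1)$ is fixed in Part 2. Define smooth $\alpha$-periodic functions $u$ and $v$ by
$$u(\vartheta)=\vartheta\chi(\vartheta/\ell),\qquad v(0)=0,\qquad v'(\vartheta)=\frac{\alpha^3}{4\ell}P(\vartheta/\ell)-\frac{\alpha^2}4\qquad(|\vartheta|\le\alpha/2).$$
On this interval, $|u|\le\ell$, $u'^2\le CP(\vartheta/\ell)$ and $|v|\le\alpha^3$, where $C$ does not depend on $b$ or $\epsilon$.

In polar coordinates $(r,\vartheta)$, set $\tau=(r-1)/\epsilon^4$. Let $g$ have the radial and angular components
$$g_r=\alpha^2\psi(\tau)-\mu\alpha\chi(\tau)u(\vartheta),\qquad g_\vartheta=r\big(\omega+\chi(\tau)v(\vartheta)\big),$$
where $\mu\in[0,3]$ and $\omega$ are chosen in Part 3. The map is linear near the origin and commutes with the rotation by $\alpha$. In the polar frame, its Jacobian is
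$$\begin{pmatrix}\partial_rg_r&(\partial_\vartheta g_r-g_\vartheta)/r\\\partial_rg_\vartheta&(\partial_\vartheta g_\vartheta+g_r)/r\end{pmatrix}.$$

*Part 2. Monotonicity and smoothness.* For $|\tau|\ge1$, the symmetric part of the Jacobian is $S=\operatorname{diag}(\epsilon^2\psi',\alpha^2\psi/r)\succeq0$. For $|\tau|\le1$, $|\vartheta|\le\alpha/2$ and small $\epsilon$, write $\chi=\chi(\tau)$ and $P=P(\vartheta/\ell)$. Then
$$S_{11}=\epsilon^2+\mathrm O(\epsilon^4)\ge\frac{\epsilon^2}2,\qquad S_{22}=\chi v'+\frac{g_r}r\ge\frac{\epsilon^6}2+\frac{\epsilon^4\chi P}{4b},$$
$$2S_{12}=-\frac{\mu\alpha\chi u'}r+\frac{r\chi'v}{\epsilon^4}.$$
Therefore
$$S_{11}S_{22}\ge\frac{\epsilon^8}4+\frac{\epsilon^6\chi P}{8b},\qquad S_{12}^2\le C(\epsilon^{10}+\epsilon^6\chi P),$$
with $C$ independent of $b$. Fix $b\le1/(8C)$. Then $S\succeq0$ for small $\epsilon$, and $g$ is monotone.

The term in $\omega$ is linear, and the rest of $g$ vanishes for $r\le1/2$. Its largest second derivatives are $\alpha^2\psi''/\epsilon^8$ and $\mu\alpha\chi u''$, both $\mathrm O(\epsilon^{-2})$. All other contributions are $\mathrm O(\epsilon^{-1})$. Hence $\|g''\|=\mathrm O(\epsilon^{-2})$ on $\mathbb R^2$.

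*Part 3. The orbit.* At $x_0=(1,0)$,
$$g(x_0)=\begin{pmatrix}2\alpha^2\\\omega\end{pmatrix},\qquad g'(x_0)=\begin{pmatrix}\epsilon^2&-\mu\alpha-\omega\\\omega&v'(0)+2\alpha^2\end{pmatrix}.$$
The step with $\sigma=1$ equals $(\cos\alpha-1,\sin\alpha)$ if
$$\omega=-(1+v'(0)+2\alpha^2)\tan\alpha,\qquad\mu=\frac{2\alpha^2+(1+\epsilon^2)(\cos\alpha-1)-\omega\sin\alpha}{\alpha\sin\alpha}.$$
As $\epsilon\to0$, we have $v'(0)=\mathrm O(\epsilon^4)$, $\omega\sim-\alpha$ and $\mu\to5/2$. So these values are admissible.

By symmetry, each iteration rotates the point by $\alpha$. The orbit is periodic, with constant residual $\bar\rho\sim\alpha$. Since $|v|<|\omega|$, the origin is the only zero of $g$.

*Part 4. Scaling.* The map $\tilde g(x)=\sigma Rg(x/R)$ has a periodic orbit of radius $R$ for the parameter $\sigma$. The residual along it is $\sigma R\bar\rho$, and $\|\tilde g''\|=\mathrm O(\sigma\alpha^{-2/3}/R)$.

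For (i), define $\sigma$ by $\sigma=M(\sigma R\bar\rho)^q$. Then $\sigma=\mathrm O(\alpha^{q/(1-q)})$. Since $q/(1-q)>2/3$, both $\|\tilde g''\|$ and the residual tend to zero with $\alpha$.

For (ii), let $\sigma$ be the value of the rule at the residual $\delta$, and take $R=\delta/(\sigma\bar\rho)$. Then $\|\tilde g''\|=\mathrm O(\alpha^{1/3})$. ■

With $q=1/2$, part (i) shows that the term $R\|g'''\|$ cannot be deleted from (6), whatever the value of $C_0$.

### 5.3 Affine constraints

The nonlinear part of the above map is not a gradient. When it is a gradient, the usual smoothness is enough to drive the residual to zero.

**Theorem 5.2** *Assume H2. Let all constraints be affine and let $g=\nabla f$, where $f$ is convex and $\nabla^2f$ is $L_f$-Lipschitz on $\mathbb R^n$. Let $M\ge32L_f>0$ and $a=64L_f/M$. Then, for Algorithm 1 without Step 2 and for any $w_0\in W$, the residuals are nonincreasing and*
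$$\rho_k^{1+a}\le\frac{\rho_0^a\,\big(2\rho_0+8M\|w_0-w^*\|^2\big)}{k+1}.$$

*Proof* Let $\delta=L_f/M$, $s_k=(d_k,z_k)$ and $G_k=(F_{k+1}-F_k)^\top s_k=(g_{k+1}-g_k)^\top d_k$. Consider the function
$$B(x)=f(x+d_k)-f(x)-g(x)^\top d_k.$$
It is nonnegative, and $B(x_k)\le G_k$. Its gradient $g(x+d_k)-g(x)-\nabla^2f(x)d_k$ is $2L_f\|d_k\|$-Lipschitz, and $e_k=(\nabla B(x_k),0)$. A nonnegative function with a $\Lambda$-Lipschitz gradient satisfies $\|\nabla B\|^2\le2\Lambda B$. Hence
$$\|e_k\|^2\le4L_f\|d_k\|G_k\le4\delta\sigma_kG_k .$$

Since $e_k^\top s_k=G_k-s_k^\top F_k's_k$, Lemma 2.1(i) and (ii) give
$$\rho_{k+1}^2\le\rho_k^2-2\sigma_kG_k+\|e_k\|^2\le\rho_k^2-\sigma_kG_k .$$
Thus $\zeta:=\rho_{k+1}^2/\rho_k^2\le1$ and $\|e_k\|^2\le4\delta(1-\zeta)\rho_k^2$. We claim that
$$\|e_k\|^2\le16\delta(1-\zeta)\sigma_k^2\|s_k\|^2 .$$
This is clear if $\sigma_k\|s_k\|\ge\rho_k/2$. Otherwise, the bound $\|e_k\|\le\delta\sigma_k\|s_k\|/2$ gives $\zeta\le1/2$ and then the claim.

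Put $u_k=w_k-w^*$. Lemma 2.1(iv) and Young's inequality now give
$$\big(1-32\delta(1-\zeta)\big)\|u_{k+1}\|^2+\tfrac12\|s_k\|^2\le\|u_k\|^2 .$$
By concavity, $\zeta^{32\delta}\le1-32\delta(1-\zeta)$. Multiplying by $\rho_k^a$, we obtain
$$\rho_{k+1}^a\|u_{k+1}\|^2+\tfrac12\rho_k^a\|s_k\|^2\le\rho_k^a\|u_k\|^2 .$$
So $\sum\rho_k^a\|s_k\|^2\le2\rho_0^a\|u_0\|^2$.

Inequality (16) holds here as well, since $\|e_k\|\le\sigma_k\|s_k\|$. Multiplying it by $\rho_k^a\ge\rho_{k+1}^a$ and summing gives $\sum\rho_k^{1+a}\le\rho_0^a(2\rho_0+8M\|u_0\|^2)$. The result follows because $\{\rho_k\}$ is nonincreasing. ■

## 6. Conclusion

On sufficiently smooth convex and monotone problems that have a solution, the primal–dual regularized Newton iteration needs no merit function, inner iteration or correction step, provided that the constant $M$ is large enough. The multiplier can be updated at every iteration, and the regularization that stabilizes the linear system also secures global convergence. For monotone equations this depends on a bound on the third derivative, which the corrected methods do not need.

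Several questions remain. We have not tried to compute a practical value of $C_0$. We do not know whether Theorem 3.4 extends to convex programs with nonlinear constraints whose Hessians are only Lipschitz. Nor do we know whether the exponent $2/5$ in Theorem 5.1 is the exact threshold for monotone maps with a Lipschitz Jacobian.
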